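\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}

\title{The Almost Sure Asymptotic PCG Rate for the Schr\"odinger Operator
with Randomly Perturbed Lipschitz or Coulomb Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the theorem of Liu and Zhang that, for bounded $V_2$, the
spectrum of $(-\Delta+V_1)^{-1}(-\Delta+V_1+V_2)$ clusters at $1$ on every
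mesh. We treat positive operators in dimension $d\ge2$ in three settings:
Lipschitz potentials on a box, a harmonic trap plus a Lipschitz term with
enough decay in the variables on which it depends, and harmonically trapped
particles in $\R^3$ with unregularized Coulomb repulsion. In each we find
the asymptotic number of outliers. We show that $m$ steps of the
preconditioned conjugate gradient (PCG) method, in exact arithmetic, leave a
relative energy error of at most $((\Theta+o(1))m^{-1/p})^m$, with explicit
$p$ and $\Theta$, uniformly over conforming Galerkin spaces and, in a trap,
over domain sizes. The main result is that this is the true error of the
method. After an arbitrarily small random perturbation of the potential and
of the right-hand side, equality holds almost surely for $Q^k$ elements,
provided the mesh size, and in a trap the inverse domain size, are below a
fixed negative power of $m$. In the first two settings, with a Lipschitz and
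decaying right-hand side, the equality also holds with Gauss--Lobatto
quadrature. The proof rests on an almost sure polynomial lower bound for the
gaps between outliers. An example shows that the perturbation cannot be
omitted in general.
\end{abstract}

\noindent\textbf{Key words.} Schr\"odinger operator, tensor-product
preconditioner, superlinear convergence, eigenvalue spacing, Coulomb potential

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N30, 35P20, 81Q10

\section{Introduction}\label{sec:intro}

It has long been known that conjugate gradients (CG) converge superlinearly
for a positive operator that differs from the identity by a compact
one~\cite{Winther}. The actual speed depends on the fine structure of the
spectrum, which is rarely available for a partial differential operator.
In this paper we determine the speed for the Schr\"odinger operator
$-\Delta+V_1+V_2$ preconditioned by $(-\Delta+V_1)^{-1}$. Liu and
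Zhang~\cite{LiuZhang} apply this preconditioner by a tensor-product solver
when $V_1$ is separable. For bounded $V_2$, they prove that the condition
number and the number of eigenvalues outside $(1-t,1+t)$ are bounded
independently of the mesh size $h$, and of the domain size $L$ if $V_1$ is
confining~\cite[Theorems 3.4 and 3.5]{LiuZhang}. These theorems give no
superlinear rate and exclude the unregularized Coulomb interaction.

We consider positive operators with $V_2\not\equiv0$ in the three settings of
Section~\ref{sec:potentials}: Lipschitz potentials on a box, a harmonic trap
with a decaying Lipschitz term, and trapped Coulomb systems. The first two
ask for more than~\cite{LiuZhang} does, and the third lies outside its
hypotheses. In each, the largest possible number of outliers is asymptotic to
$(c_++c_-)t^{-p}$, and the relative PCG error $E_m$ in the energy norm
satisfies
\begin{equation}\label{eq:intro}
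  E_m\le\bigl((\Theta+o(1))\,m^{-1/p}\bigr)^m ,
\end{equation}
uniformly in $h$ and, in a trap, in $L$ (Theorem~\ref{thm:upper}). The numbers
$p$, $c_\pm$ and $\Theta$ are explicit, and $V_2$ may change sign. For
$d\ge3$, \eqref{eq:intro} also holds for all bounded potentials on a bounded
domain (Remark~\ref{rem:rough}).

Our main result, Theorem~\ref{thm:exact}, turns \eqref{eq:intro} into an
equality. We add to $V_2$ and to the right-hand side independent random fields
of arbitrarily small amplitude, which do not depend on $m$, $h$ or $L$. Almost
surely the outliers of the continuous operator are then simple and
polynomially separated, and PCG with $Q^k$ elements attains \eqref{eq:intro}
whenever $h$, and $1/L$ in a trap, are below a fixed negative power of $m$.
This is a statement about one operator, one right-hand side and standard
meshes, and no worst case is taken. For the stirrer potential tested
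in~\cite{LiuZhang}, perturbed in this way, it reads
\[
  E_m=\Bigl(\frac{e+o(1)}{6m}\Bigr)^{m/2}.
\]

In related work, upper bounds for CG in terms of the eigenvalues of the compact
part appear in~\cite{Winther,Nevanlinna,HerzogSachs}. Mesh-independent versions
for elliptic problems are developed
in~\cite{AxelssonKaratson,CastilloKaratson,FKLR}. For $V_2\ge0$, the classical
bound $\prod_{j\le m}\mu_j/(1+\mu_j)$ in terms of these eigenvalues has the
exponent of \eqref{eq:intro} with a larger constant: the ratio is about $2.26$
per iteration on a 3D box. The closest results are those of Beckermann and
Kuijlaars~\cite{BK1,BK2}, with a nonasymptotic upper bound
in~\cite{BeckermannHelart}. They obtain an asymptotic CG factor for matrix
sequences with a limiting eigenvalue distribution, using the constrained
equilibrium problem of Rakhmanov~\cite{Rakhmanov}, and they prove its
sharpness under a separation hypothesis on the eigenvalues. Our
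Lemmas~\ref{lem:upper} and~\ref{lem:lower} adapt their ideas, and the
superposition of equilibrium measures of~\cite{BuyarovRakhmanov}, to a compact
operator. The main new step is to prove the separation. Generic simplicity of
eigenvalues, without a bound on the gaps, is due to Albert~\cite{Albert} and
Uhlenbeck~\cite{Uhlenbeck}. Quantitative spacing estimates are known for the
lattice Anderson model~\cite{Minami} and for continuum alloy-type
models~\cite{DietleinElgart}. We perturb at all length scales, which permits a
short convexity argument that reaches all outliers. We know of no earlier
proof of the exact superlinear PCG rate for a fixed multidimensional operator
with general coefficients.

The eigenvalue counts in the first two settings are semiclassical and follow
from standard bracketing; see~\cite{ReedSimon,RozenblumSolomyak,Frank}. The
Coulomb count is not semiclassical. We obtain it by separating fast and slow
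variables, in the spirit of~\cite{Simon}.

Section~\ref{sec:setting} introduces the potentials and the discretization.
Section~\ref{sec:upper} counts the outliers and proves \eqref{eq:intro}, and
Section~\ref{sec:exact} proves the main theorem. The Coulomb count is carried
out in Section~\ref{sec:coulomb}, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:gll} treats Gauss--Lobatto quadrature.

\section{PCG for $-\Delta+V_1+V_2$}\label{sec:setting}

Throughout, $d\ge2$, $\jx=(1+|x|^2)^{1/2}$ and $a_\pm=\max(\pm a,0)$. Functions
are real unless stated otherwise. For functions, $\|\cdot\|$ and
$(\cdot,\cdot)$ refer to $L^2$. Arithmetic is exact.

\subsection{Potentials}\label{sec:potentials}

We always assume that $V_2\not\equiv0$, that $-\Delta+V_1+V_2>0$, and that one
of the following holds. Each assumption comes with an exponent $p$ and two
coefficients $c_\pm$.

\begin{description}
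\item[Assumption A] (box): $\Omega=(-L,L)^d$ is fixed, with Dirichlet
conditions, and $V_1\ge0$ and $V_2$ are Lipschitz. Set
\[
  p=\frac d2,\qquad
  c_\pm=\frac{\int_\Omega (V_2)_\pm^{p}\,dx}{(4\pi)^{d/2}\,\Gamma(p+1)} .
\]
\item[Assumption B] (harmonic trap): $\Omega=\R^d$,
$V_1=\sum_i\gamma_i^2x_i^2$ with all $\gamma_i>0$, and $V_2=W(y)$ with
$y=(x_1,\dots,x_r)$ and $1\le r\le d$. Here $W$ is Lipschitz and
$|W|+|\nabla W|\le C\langle y\rangle^{-s}$ for some $s>r/p$, where
\[
  p=d-\frac r2,\qquad
  c_\pm=\frac{\int_{\R^r}W_\pm^p\,dy}
  {(4\pi)^{r/2}\,\Gamma(p+1)\prod_{i>r}2\gamma_i}.
\]
If all $\gamma_i$ are equal, any orthonormal coordinates may be used for $y$.
\item[Assumption C] (Coulomb system): $\Omega=\R^{3N}$ with $N\ge2$,
$V_1=|x|^2$, and $V_2=\sum_{i<j}|x_i-x_j|^{-1}$ with $x_i\in\R^3$. With
$\ell=3N-3$ and $\zeta$ the Riemann zeta function, set
\[
  p=2\ell,\qquad c_+=\binom N2\frac{\zeta(2\ell-2)}{16^\ell\,\ell!},
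  \qquad c_-=0 .
\]
\end{description}

\begin{definition}[Random perturbation]\label{def:random}
Fix $\tau\ge d+3$ and $0\le\psi\in C_c^\infty(\R^d)$ with
$\sum_{z\in\mathbb Z^d}\psi(\cdot-z)=1$. Put $\psi_{j,z}(x)=\psi(2^jx-z)$ and
\[
  Z=\sum_{j\ge0}2^{-\tau j}\sum_{z\in\mathbb Z^d,\ |z|\le4^j}
  \xi_{j,z}\,\psi_{j,z},\qquad V_2^\eps=V_2+\eps Z,
\]
where the $\xi_{j,z}$ are independent and uniform on $[-1,1]$.
\end{definition}

The field $Z$ is as many times differentiable as we wish if $\tau$ is large.
Level $j$ is supported in $|x|\le C2^j$, so every realization satisfies
\begin{equation}\label{eq:Z}
  |Z|+|\nabla Z|\le C\jx^{-d-2}.
\end{equation}
We fix $\eps\ge0$ so small that $V_2^\eps\not\equiv0$ and
$-\Delta+V_1+V_2^\eps>0$ for all realizations. Under Assumption~A, and under
Assumption~B with $r=d$, the potential $V_2^\eps$ satisfies the same assumption
as $V_2$, and we compute $c_\pm$ from $V_2^\eps$. In the other cases $p>d/2$,
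and we keep the $c_\pm$ of $V_2$. In all cases $c_++c_->0$.

\subsection{The preconditioned operator}

The notation follows~\cite{LiuZhang}.

\begin{definition}[Energy space and operators]\label{def:ops}
Let $\langle u,v\rangle_A=\int_\Omega(\nabla u\cdot\nabla v+V_1uv)\,dx$, and let
$\cH$ be the completion of $C_c^\infty(\Omega)$ in the corresponding norm.
\begin{enumerate}[label=(\alph*),nosep]
\item $R:L^2\to\cH$ is given by $\langle Rg,v\rangle_A=(g,v)$. We put
$Ku=R(V_2^\eps u)$, and $F=Rf$ for a right-hand side $f\in L^2$.
\item A \emph{conforming space} is a finite-dimensional subspace $X_h$ of
$H_0^1((-L,L)^d)\subset\cH$. We write $\Pi_h$ for the $A$-orthogonal projection
onto it, and $\widetilde K_h=\Pi_hK\Pi_h$. The preconditioned operator $T_h$ is
the restriction of $I+\widetilde K_h$ to $X_h$.
\item A \emph{$Q^k$ space} is the conforming space of continuous elements of
degree $k\ge1$ in each variable on a uniform mesh of cubes of side $h\le1$. We
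put $\bar h=h$ under Assumption~A. Otherwise $L\ge1$ is arbitrary and
$\bar h=h+L^{-1}$.
\item For a compact self-adjoint $K'$ on $\cH$, $\mu_j^\pm(K')$ is the $j$th
largest positive eigenvalue of $\pm K'$, or $0$ if there is none, and
$n_\pm(t;K')=\#\{j:\mu_j^\pm(K')>t\}$.
\end{enumerate}
\end{definition}

\begin{definition}[PCG error]\label{def:error}
Let $K'$ be compact and self-adjoint with $T'=I+K'>0$, let $0\ne F'\in\cH$, and
put $u'=(T')^{-1}F'$ and $\|v\|_{T'}^2=\langle T'v,v\rangle_A$. Define
\[
  E_m(K',F')=\min_{\deg P\le m,\ P(0)=1}
  \frac{\|P(T')u'\|_{T'}}{\|u'\|_{T'}} .
\]
\end{definition}

By the optimality property of CG, $E_m(\widetilde K_h,\Pi_hF)$ is the relative
energy error after $m$ PCG steps, started from zero, for the Galerkin
discretization of $(-\Delta+V_1+V_2^\eps)u=f$.

\begin{lemma}\label{lem:basic}
The following hold with constants independent of $h$ and $k$, and under
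Assumptions~B and~C also of $L$.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $\|\nabla u\|+\|\jx u\|+\|V_2^\eps u\|\le C\|u\|_A$ for all realizations,
and $K$ is compact and self-adjoint.
\item $\mu_j^\pm(\widetilde K_h)\le\mu_j^\pm(K)$ for every conforming space.
\item For $Q^k$ spaces, $\|(I-\Pi_h)Rg\|_A\le C\bar h\|g\|$. Consequently
$\|\widetilde K_h-K\|\le C\bar h$ and $\|\Pi_hF-F\|_A\le C\bar h\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $-\Delta+V_1$ has compact resolvent and a positive lowest
eigenvalue. The inequality follows, with Hardy's inequality in $\R^3$ under
Assumption~C. The map $R$ is the adjoint of the compact embedding
$\cH\subset L^2$, so $K$ is compact. Its form $\int V_2^\eps uv$ is symmetric.

(b) This is the min-max principle.

(c) By $H^2$ regularity on a box, or the standard estimate for the harmonic
oscillator, $u=Rg$ satisfies
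\begin{equation}\label{eq:reg}
  \|D^2u\|+\|\jx\nabla u\|+\|\jx^2u\|\le C\|g\| .
\end{equation}
On $\R^d$, multiply $u$ by $\chi(x/L)$, where $\chi\in C_c^\infty((-1,1)^d)$
equals $1$ near $0$. This preserves \eqref{eq:reg} and changes $u$ by at most
$CL^{-1}\|g\|$ in $\cH$. A local $Q^1$ quasi-interpolant that respects the
boundary condition then has an error of at most
$Ch(\|D^2u\|+\|\jx\nabla u\|)$ in $\cH$. Finally,
$\|\widetilde K_h-K\|\le2\|(I-\Pi_h)K\|$ by self-adjointness, and (a) applies.
\end{proof}

\section{Outliers and a uniform PCG rate}\label{sec:upper}

\subsection{The rate constant}

For a compact interval $I=[u,v]$, let $\omega_I$ be the arcsine probability
measure $dy/(\pi\sqrt{(y-u)(v-y)})$ on $I$.

\begin{definition}[Rate constant]\label{def:theta}
Given $p>0$ and $c_\pm\ge0$, not both zero, let $J\ni0$ be the compact interval
with $\int y_\pm^p\,d\omega_J=c_\pm$. Set
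\[
  \Theta=\tfrac14\,e^{1/p}\,|J| .
\]
\end{definition}

To see that $J$ is well defined, write $J=\varrho\,[v-1,v+1]$ with $\varrho>0$
and $|v|\le1$. The conditions become $c_\pm=\varrho^pg(\pm v)$, where
$g(v)=\pi^{-1}\int_0^\pi(v+\cos\phi)_+^p\,d\phi$. The quotient
$g(v)/(g(v)+g(-v))$ increases continuously and strictly from $0$ to $1$. Hence
$J$ exists, is unique, and depends continuously on $c_\pm$. If $c_-=0$, then
$v=1$ and
\begin{equation}\label{eq:definite}
  \Theta^p=e\,c_+\,\frac{\Gamma(p+1)^2}{\Gamma(2p+1)} .
\end{equation}
By Fubini's theorem, the measure $\sigma=\int_0^\infty\omega_{u^{-1/p}J}\,du$
satisfies
\begin{equation}\label{eq:sigma}
  \sigma(\{y:\pm y>t\})=\int(y_\pm/t)^p\,d\omega_J=c_\pm t^{-p},\qquad t>0 .
\end{equation}

\begin{lemma}\label{lem:upper}
Let $K$ be any compact self-adjoint operator with $I+K>0$ and
$\limsup_{t\to0}t^pn_\pm(t;K)\le c_\pm$. Then, as $m\to\infty$,
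\[
  E_m(K',F')\le\bigl((\Theta+o(1))\,m^{-1/p}\bigr)^m ,
\]
uniformly over all $F'$ and all compact self-adjoint $K'$ such that
$\mu_j^\pm(K')\le\mu_j^\pm(K)+m^{-2/p}$ for every $j$.
\end{lemma}

\begin{proof}
Take $c_\pm'>c_\pm$, and let $J'=[-a,b]$ be the corresponding interval, so that
$a,b>0$. Write $\mu_j^\pm=\mu_j^\pm(K')$. There are constants $C_0,c_0>0$ such
that, for large $m$, each admissible $K'$ satisfies $I+K'\ge c_0$,
$\mu_j^\pm\le C_0j^{-1/p}$ for $j\le m$, and
\begin{equation}\label{eq:dominated}
  n_\pm(t;K')\le c_\pm't^{-p}+C_0\qquad\text{for } t\ge\min(a,b)\,m^{-1/p}.
\end{equation}
Fix an integer $M\ge2$, and put $q=\lfloor m/(M+4)\rfloor$ and
$I_i=1+(iq)^{-1/p}J'$. For large $m$ we have
$I_M\subset\dots\subset I_1\subset(0,\infty)$. Let $P_i$ be the Chebyshev
polynomial of degree $q$ for $I_i$, scaled so that $P_i(0)=1$. The polynomial
\[
  P(\lambda)=\prod_{i=1}^MP_i(\lambda)\,\prod_{j=1}^{2q}
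  \Bigl(1-\frac\lambda{1+\mu_j^+}\Bigr)\Bigl(1-\frac\lambda{1-\mu_j^-}\Bigr)
\]
has degree at most $m$, and $P(0)=1$.

\emph{Counting zeros.} Let $t\ge b(Mq)^{-1/p}$ and
$\varphi(u)=\omega_{u^{-1/p}J'}((t,\infty))$. The function $\varphi$ is
nonincreasing, is at most $1$, vanishes for $u\ge Mq$, and has integral
$c_+'t^{-p}$ by \eqref{eq:sigma}. The formula for Chebyshev zeros shows that
$P_i$ has at least $q\varphi(iq)-\frac12$ zeros in $(1+t,\infty)$. By
\eqref{eq:dominated}, for large $m$ the $P_i$ together have at least
\[
  \int_q^\infty\varphi\,du-\frac M2\ge c_+'t^{-p}-q-\frac M2\ge n_+(t;K')-2q
\]
zeros there. The linear factors add $\min(2q,n_+(t;K'))$ more. So $P$ has at
least $n_+(t;K')$ zeros in $(1+t,\infty)$. The same argument applies to the
left of $I_M$.

\emph{Moving zeros.} It follows that the $j$th largest eigenvalue of $I+K'$, if
it lies to the right of $I_M$, is at most the $j$th largest zero of $P$. Move
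that zero to that eigenvalue, and proceed likewise on the left. For
$\lambda\in I_M$, the factor $|1-\lambda/z|$ decreases when $z>0$ moves towards
$I_M$ from outside. The new polynomial vanishes on the spectrum outside $I_M$.
Hence $E_m(K',F')\le\max_{I_M}|P|$.

\emph{The size of $P$.} On $I_i=[u,v]$ we have
$|P_i|\le2\bigl(|I_i|/(\sqrt u+\sqrt v)^2\bigr)^q$, and $u,v\to1$ as
$m\to\infty$. On $I_M$, each linear factor with index $j$ is at most
$Cj^{-1/p}$ in modulus, with $C$ independent of $M$. Therefore
\[
  \log E_m\le-\frac{(M+4)q}p\log q+Mq\log\frac{|J'|}4-\frac qp\log M!+Cq+o(q),
\]
again with $C$ independent of $M$. The upper limit of
$\log(m^{1/p}E_m^{1/m})$ is thus at most
\[
  \frac M{M+4}\log\frac{|J'|}4+\frac1p\Bigl(\log(M+4)-\frac{\log M!}{M+4}\Bigr)
  +\frac C{M+4}.
\]
Let $M\to\infty$, using Stirling's formula, and then let $c_\pm'\to c_\pm$.
\end{proof}

\subsection{The number of outliers}

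For a potential $U$, we write $n_\pm(t;U)$ for the counting functions of
$u\mapsto R(Uu)$. By the min-max principle, $n_\pm(t;U)$ is the largest
dimension of a subspace whose nonzero elements satisfy
$\pm\int Uu^2>t\|u\|_A^2$. It is therefore the number of negative eigenvalues of
$-\Delta+V_1\mp U/t$. We say that $U$ obeys the \emph{counting law} with data
$(p,c_\pm)$ if, for some $\vartheta\in(0,p)$,
\begin{equation}\label{eq:law}
  n_\pm(t;U)=c_\pm t^{-p}+O(t^{-p+\vartheta})\qquad(t\to0).
\end{equation}

\begin{lemma}\label{lem:fan}
If $U$ obeys \eqref{eq:law} and $n_\pm(t;U')=O(t^{-p'})$ with $0<p'<p$, then
$U+U'$ obeys the counting law with the same data.
\end{lemma}

\begin{proof}
Take $t'=t^{1+\theta}$ with $\theta>0$ and $(1+\theta)p'<p$. Weyl's
inequalities for a sum give
\[
  n_\pm(t+t';U)-n_\mp(t';U')\le n_\pm(t;U+U')\le n_\pm(t-t';U)+n_\pm(t';U').
  \qedhere
\]
\end{proof}

\begin{theorem}[Outlier count and uniform rate]\label{thm:upper}
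Under Assumption~A, B or~C, the following hold for $\eps=0$, and for every
realization of $Z$ when $\eps>0$.
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Number of outliers.} For some $\vartheta>0$,
$n_\pm(t;K)=c_\pm t^{-p}+O(t^{-p+\vartheta})$. For every conforming space, $T_h$
has at most $n_+(t;K)+n_-(t;K)$ eigenvalues outside $[1-t,1+t]$. For $Q^k$
spaces there is equality once $\bar h$ is small, depending on $t$.
\item \textbf{Uniform superlinear rate.} Uniformly over all conforming spaces
and all right-hand sides,
\[
  E_m(\widetilde K_h,\Pi_hF)\le\bigl((\Theta+o(1))\,m^{-1/p}\bigr)^m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i): Counting law.} We begin with $\eps=0$ and put $\alpha=1/t$. We
use Dirichlet--Neumann bracketing~\cite[Section XIII.15]{ReedSimon}. On a cube
of side $\varrho$, the number of Dirichlet or Neumann eigenvalues of $-\Delta$
below $E$ is zero for $E\le0$. For $E>0$ it is
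\begin{equation}\label{eq:cube}
  \kappa_d\,\varrho^dE^{d/2}+O\bigl((1+\varrho\sqrt E)^{d-1}\bigr),\qquad
  \kappa_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)} .
\end{equation}
Let $\mathcal E=\pm\alpha V_2-V_1$. Under Assumption~A, tile $\Omega$ by cubes
of side $\varrho\asymp\alpha^{-1/4}$. On each of them $\mathcal E$ is $O(\alpha)$
and oscillates by $O(\alpha\varrho)$. Summing \eqref{eq:cube} gives
$n_\pm=\kappa_d\int\mathcal E_+^{d/2}+O(\alpha^{d/2-1/4})$, which implies
\eqref{eq:law}.

Under Assumption~B, let $g=\langle y\rangle^{-s}$ and
$\varrho=\alpha^{-1/(4+2s)}$. On any set of the form $G=\{|x|^2\le C\alpha g\}$
we have $\alpha g\ge c\varrho^{-4}$ for large $\alpha$, as one sees by treating
$\langle y\rangle\le\varrho^{-2}$ and $\langle y\rangle>\varrho^{-2}$
separately. Hence all cubes on which $\mathcal E$ is somewhere positive lie in
one such set, and the other cubes contribute nothing. On $G$ we have
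$|\mathcal E|+|\nabla\mathcal E|\le C\alpha g$ and
$\varrho\sqrt{\alpha g}\ge c/\varrho$. So \eqref{eq:cube} gives
\[
  \Bigl|n_\pm-\kappa_d\int\mathcal E_+^{d/2}dx\Bigr|
  \le C\varrho\int_G(\alpha g)^{d/2}dx
  \le C\varrho\int_{\R^r}(\alpha g)^p\,dy\le C\varrho\,\alpha^p .
\]
Integrating out $x_{r+1},\dots,x_d$ yields
\[
  \kappa_d\int\mathcal E_+^{d/2}dx
  =\frac{\alpha^p\int_{\R^r}\bigl(\pm W-\alpha^{-1}
  \sum_{i\le r}\gamma_i^2y_i^2\bigr)_+^p\,dy}
  {(4\pi)^{r/2}\,\Gamma(p+1)\prod_{i>r}2\gamma_i}.
\]
Splitting at $|y|=Y$ shows that the last integral differs from $\int W_\pm^p$
by $O(Y^{r+2}/\alpha+Y^{r-sp})$. With $Y$ a small power of $\alpha$ we obtain
\eqref{eq:law}. Assumption~C is treated in Section~\ref{sec:coulomb}.

Now let $\eps>0$. If $p=d/2$, the argument above applies to $V_2^\eps$ itself.
If $p>d/2$, then \eqref{eq:Z} and the case $r=d$ of Assumption~B give
$n_\pm(t;\eps Z)\le n_+(t;C\jx^{-d-2})=O(t^{-d/2})$, and Lemma~\ref{lem:fan}
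applies. In both cases the constants do not depend on the realization. The
statements about $T_h$ follow from Lemma~\ref{lem:basic}(b) and~(c).

\medskip\noindent
\emph{Part (ii): Uniform rate.} Apply Lemma~\ref{lem:upper} to
$K'=\widetilde K_h$, using Part~(i) and Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{remark}[Rough and regularized potentials]\label{rem:rough}
Lemma~\ref{lem:upper} needs no remainder estimate. Let $d\ge3$, let $\Omega$ be
open and let $V_2\in L^{d/2}(\Omega)$. By Weyl's law~\cite[Theorem 1]{Frank},
the Dirichlet operator $-\Delta\mp\alpha V_2$ has
$(\kappa_d\int(V_2)_\pm^{d/2}+o(1))\alpha^{d/2}$ negative eigenvalues, and adding
$V_1\ge0$ can only lower this number. So for $d\ge3$ and a positive operator
with $V_2\not\equiv0$, Theorem~\ref{thm:upper}(ii) holds, with the data of
Assumption~A, under the hypotheses of~\cite[Theorem 3.4]{LiuZhang}. It also
holds under those of~\cite[Theorem 3.5]{LiuZhang} if $V_2\in L^{d/2}(\R^d)$.

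The soft Coulomb potentials $\sum_{i<j}(|x_i-x_j|^2+\delta^2)^{-1/2}$ lie
between $0$ and the potential of Assumption~C. By min-max, the upper bounds of
Theorem~\ref{thm:upper} hold for their Galerkin discretizations, with the data
of Assumption~C, uniformly in $\delta\ge0$.
\end{remark}

\section{The exact PCG rate for almost every perturbation}\label{sec:exact}

A lower bound for $E_m$ cannot follow from the counting law alone, because one
zero of the residual polynomial removes a multiple eigenvalue.

\begin{example}[A degenerate spectrum]\label{ex:cube}
Take Assumption~A with $d\ge3$, $V_1=0$, $V_2=1$ and $\eps=0$. Every eigenvalue
of $K$ has the form $a/n$, with $a=4L^2/\pi^2$ and $n$ a positive integer. The
polynomial $\prod_{n\le m}(1-\lambda/(1+a/n))$ is bounded by $a^m/m!$ on the
spectrum of $I+K$. By Lemma~\ref{lem:basic}(c),
$\limsup_{h\to0}E_m(\widetilde K_h,\Pi_hF)\le(ea/m)^m$ for $Q^k$ spaces. Since
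$1/p=2/d<1$, the bound \eqref{eq:intro} is not attained.
\end{example}

\subsection{Two tools for separating eigenvalues}

The first lemma says that the bumps $\psi_{j,z}$ detect an eigenfunction, and
also the square of a complex combination of two eigenfunctions. It uses only
their energy bounds.

\begin{lemma}\label{lem:detect}
There is $c>0$, and for each small $t>0$ there is a level $j$ with
$2^{-j}\asymp t^2$, both independent of the realization, with the following
property. Let $\phi,\phi'$ be $A$-normalized eigenfunctions of $K$ whose
eigenvalues have modulus at least $t$. If $G=\phi$ or
$G=(\phi+\mathrm i\phi')^2$, then
\[
  \max_{|z|\le4^j}\,2^{-\tau j}\Bigl|\int G\,\psi_{j,z}\,dx\Bigr|
  \ge w_t:=c\,t^{2\tau+4d+2}.
\]
\end{lemma}

\begin{proof}
Extend functions by zero outside $\Omega$. Let $q=2$ in the first case and
$q=1$ in the second. By Lemma~\ref{lem:basic}(a),
$t\le|(V_2^\eps\phi,\phi)|\le C\|\phi\|$. The eigenfunctions are real, so
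$|(\phi+\mathrm i\phi')^2|=\phi^2+\phi'^2$. Together with the Cauchy--Schwarz
inequality, this gives in both cases
\[
  \|G\|_{L^q}\ge c\,t^2,\qquad \|\nabla G\|_{L^q}+\|\jx G\|_{L^q}\le C .
\]
Since $\int\psi=1$, the operator
$\mathcal I_jG=\sum_{z\in\mathbb Z^d}2^{jd}\bigl(\int G\psi_{j,z}\bigr)\psi_{j,z}$
reproduces constants. It is local, so Poincar\'e's inequality gives
$\|G-\mathcal I_jG\|_{L^q}\le C2^{-j}$. Outside the ball $|x|\le2^{j-1}$, the
$L^q$ norm of $G$ is at most $C2^{-j}$. Inside it, only terms with $|z|\le4^j$
occur in $\mathcal I_jG$ when $j$ is large. Hence
\[
  c\,t^2\le C2^{-j}+C4^{jd}\max_{|z|\le4^j}\Bigl|\int G\,\psi_{j,z}\,dx\Bigr| .
\]
Take the least $j$ for which the first term on the right is at most half of the
left-hand side.
\end{proof}

The second lemma makes quantitative the familiar fact that a convex function
has few corners. A small gap that some perturbation can open produces an
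approximate corner in the sum of the leading eigenvalues.

\begin{lemma}\label{lem:corner}
Let $K_0$ and $B$ be compact and self-adjoint on $\cH$. Let $n\ge1$,
$\delta,w>0$ and $\eta=2\delta/w$. For compact self-adjoint $K'$, define
\[
  S(K')=\sup\sum_{i=1}^n\langle K'v_i,v_i\rangle_A,\qquad
  D_B(K')=S(K'+\eta B)+S(K'-\eta B)-2S(K'),
\]
where the supremum is over orthonormal $v_1,\dots,v_n$.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item If $\xi$ is uniform on $[-1,1]$, then
$\Prob\bigl(D_B(K_0+\xi B)\ge\delta\bigr)\le4n\|B\|\,\delta/w^2$.
\item Let $\mu_1\ge\dots\ge\mu_{n+1}>0$ be the largest eigenvalues of $K'$, with
orthonormal eigenvectors $\phi_i$, and let $\mu_n-\mu_{n+1}\le\delta$. Suppose
that the two eigenvalues of the compression of $B$ to
$\operatorname{span}(\phi_n,\phi_{n+1})$ differ by at least $w$. Then
$D_B(K')\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
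(a) The function $g(u)=S(K_0+uB)$ is a supremum of affine functions with slopes
of modulus at most $n\|B\|$. So $g$ is convex, $D_B(K_0+uB)\ge0$, and
$g_1(u)=g(u)-g(u-\eta)$ satisfies $|g_1|\le n\|B\|\eta$. Therefore
\[
  \mathbb E\,D_B(K_0+\xi B)
  =\frac12\int_1^{1+\eta}g_1\,du-\frac12\int_{-1}^{-1+\eta}g_1\,du
  \le n\|B\|\eta^2 ,
\]
and Markov's inequality gives the claim.

(b) Let $v_+$ and $v_-$ be orthonormal eigenvectors of the compression, for its
larger and its smaller eigenvalue. Test $S(K'\pm\eta B)$ with
$\phi_1,\dots,\phi_{n-1},v_\pm$ and add the two inequalities:
\[
  S(K'+\eta B)+S(K'-\eta B)\ge2\sum_{i<n}\mu_i+\mu_n+\mu_{n+1}+\eta w .
\]
By Ky Fan's principle $S(K')=\sum_{i\le n}\mu_i$. Hence
$D_B(K')\ge\eta w-\delta=\delta$.
\end{proof}

\subsection{From separation to a lower bound}

\begin{definition}[Separated pair]\label{def:sep}
Let $\beta\ge1$. The pair $(K,F)$ is \emph{$\beta$-separated} if, for all
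sufficiently small $t$, the eigenvalues of $K$ of modulus at least $t$ are
simple, any two of them differ by at least $t^\beta$, and their normalized
eigenvectors $\phi$ satisfy $|\langle F,\phi\rangle_A|\ge t^\beta$.
\end{definition}

\begin{lemma}\label{lem:lower}
Let $I+K>0$, let $n_\pm(t;K)$ obey \eqref{eq:law}, and let $(K,F)$ be
$\beta$-separated. Then, as $m\to\infty$,
\[
  E_m(K',F')=\bigl((\Theta+o(1))\,m^{-1/p}\bigr)^m ,
\]
uniformly over compact self-adjoint $K'$ and vectors $F'$ with
\[
  \|K'-K\|+\|F'-F\|_A\le\epsilon_m:=m^{-2-2\beta/p}.
\]
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound we interpolate at
$m+1$ selected eigenvalues.

\emph{The target distribution.} The probability measure
$\nu_0=\int_0^1\omega_{u^{-1/p}J}\,du$ satisfies $\nu_0\le\sigma$. The classical
inequality $\int\log|y-z|\,d\omega_I(z)\ge\log(|I|/4)$, valid for all real $y$,
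gives
\begin{equation}\label{eq:potential}
  \int\log|y-z|\,d\nu_0(z)\ge\int_0^1\log\frac{u^{-1/p}|J|}4\,du=\log\Theta .
\end{equation}
For small $\delta>0$, let $\mathcal A=\{\delta\le|z|\le1/\delta\}$ and
$\theta=\nu_0(\mathcal A)\in(0,1)$. The arcsine density and \eqref{eq:sigma} give
$1-\theta=O(\delta^{1/2}+\delta^p)$. For $y\in\mathcal A$, the complement of
$\mathcal A$ contributes to the left side of \eqref{eq:potential} at most
\[
  (1-\theta)\log(1+1/\delta)+\int_{\R\setminus\mathcal A}\log(1+|z|)\,d\nu_0 ,
\]
which tends to $0$ with $\delta$. Let $\nu$ be the image of
$\theta^{-1}\nu_0|_{\mathcal A}$ under $z\mapsto\theta^{2/p}z$. It is a
probability measure on $\mathcal A'=\theta^{2/p}\mathcal A$. By the homogeneity
of $\sigma$ we have $\nu\le\theta\sigma$, and
\begin{equation}\label{eq:Udelta}
  U_\delta:=\inf_{y\in\mathcal A'}\int\log|y-z|\,d\nu(z)
  \quad\text{satisfies}\quad\liminf_{\delta\to0}U_\delta\ge\log\Theta .
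\end{equation}
We now fix $\delta$, and allow constants to depend on it.

\emph{Selecting eigenvalues.} Multiply the eigenvalues of $K$ by $m^{1/p}$. By
\eqref{eq:law}, an interval $I\subset\mathcal A'$ contains $(\sigma(I)+o(1))m$
of the resulting numbers. Partition $\mathcal A'$ into finitely many intervals.
Since $\nu\le\theta\sigma$ and $\theta<1$, for large $m$ we can select
$\nu(I)m+O(1)$ of these numbers in each interval $I$, and $m+1$ in total.
Refining the partition slowly as $m$ grows, we obtain distinct eigenvalues
$\mu_i=m^{-1/p}y_i$, $0\le i\le m$, with $y_i\in\mathcal A'$, such that the
empirical measure of the $y_i$ converges weakly to $\nu$.

For small $\eta>0$, write $\log|u|=\log\max(|u|,\eta)-(\log(\eta/|u|))_+$. The
first kernel is Lipschitz, so
\[
  \frac1m\sum_{j\ne i}\log\max(|y_i-y_j|,\eta)\ge U_\delta-o(1)
\]
uniformly in $i$. For the second kernel, let $N_i(v)$ be the number of $j\ne i$
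with $|y_i-y_j|\le v$. The remainder estimate in \eqref{eq:law} gives
$N_i(v)\le C(mv+m^{1-\vartheta/p})$ for $v\le\eta$. Separation gives $N_i(v)=0$
for $v<c\,m^{-\beta/p}$. Hence
\[
  \sum_{j\ne i}\Bigl(\log\frac\eta{|y_i-y_j|}\Bigr)_+
  =\int_0^\eta N_i(v)\,\frac{dv}v\le Cm\eta+Cm^{1-\vartheta/p}\log m .
\]
Letting $m\to\infty$ and then $\eta\to0$, we find
\begin{equation}\label{eq:product}
  \liminf_{m\to\infty}\ \min_i\frac1m\sum_{j\ne i}\log|y_i-y_j|\ge U_\delta .
\end{equation}

\emph{Passing to $K'$.} Choose $t=c\,m^{-1/p}$ so that all $|\mu_i|\ge2t$. Each
$\mu_i$ is at distance at least $t^\beta$ from the rest of the spectrum of $K$,
and $\epsilon_m=o(t^{2\beta}/m)$. By Weyl's inequalities, $K'$ has a simple
eigenvalue $\mu_i'$ with $|\mu_i'-\mu_i|\le\epsilon_m$, and the rest of its
spectrum is at distance at least $t^\beta/2$ from $\mu_i$. Let $\phi_i$ and
$\phi_i'$ be the normalized eigenvectors. Since
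$\|(K'-\mu_i)\phi_i\|_A\le\epsilon_m$, the component of $\phi_i$ orthogonal to
$\phi_i'$ has norm at most $2\epsilon_mt^{-\beta}=o(t^\beta)$. For large $m$ it
follows that
\begin{equation}\label{eq:transfer}
  |\langle F',\phi_i'\rangle_A|\ge\tfrac12t^\beta,\qquad
  |\mu_i'-\mu_j'|\ge(1-\tfrac1m)\,|\mu_i-\mu_j| .
\end{equation}

\emph{Interpolation.} Put $\lambda_i=1+\mu_i'=1+O(m^{-1/p})$. If $\deg P\le m$
and $P(0)=1$, Lagrange's formula at $0$ gives
\[
  \max_i|P(\lambda_i)|\ge\frac1{m+1}\,\min_i\prod_{j\ne i}
  \frac{|\lambda_i-\lambda_j|}{\lambda_j}.
\]
In Definition~\ref{def:error} we have $\|u'\|_{T'}\le C$ and
$\|P(T')u'\|_{T'}\ge\lambda_i^{-1/2}|P(\lambda_i)\langle F',\phi_i'\rangle_A|$
for each $i$. With \eqref{eq:product} and \eqref{eq:transfer}, this gives
$m^{1/p}E_m(K',F')^{1/m}\ge e^{U_\delta}-o(1)$, uniformly in $(K',F')$. Now let
$\delta\to0$ and use \eqref{eq:Udelta}.
\end{proof}

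\subsection{The main theorem}

\begin{theorem}[Almost sure separation and exact rate]\label{thm:exact}
Let Assumption~A, B or~C hold, with $V_2\not\equiv0$ and
$-\Delta+V_1+V_2>0$. Let $\eps>0$ be small as in
Section~\ref{sec:potentials}, and let $f=f_0+\eps Z'$, where
$f_0\in L^2(\Omega)$ and $Z'$ is an independent copy of $Z$. There are exponents
$\beta$ and $\beta_*$, depending only on $d$, $p$ and $\tau$, such that the
following hold almost surely.
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Polynomial separation.} All nonzero eigenvalues of $K$ are
simple, and $(K,F)$ is $\beta$-separated.
\item \textbf{Exact rate.} As $m\to\infty$, uniformly over all $Q^k$ spaces with
$\bar h\le m^{-\beta_*}$, the PCG error for $(-\Delta+V_1+V_2^\eps)u=f$ is
\[
  E_m(\widetilde K_h,\Pi_hF)=\bigl((\Theta+o(1))\,m^{-1/p}\bigr)^m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i): Gaps.} Fix a small $t$, and take $j$ and $w_t$ from
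Lemma~\ref{lem:detect}. For $|z|\le4^j$, let
$B_zu=R(\eps2^{-\tau j}\psi_{j,z}u)$. Then $\|B_z\|\le C$, and
$K=K_0+\xi_{j,z}B_z$ with $K_0$ independent of $\xi_{j,z}$.

Suppose that $\mu_{n+1}^+(K)\ge t$ and $\mu_n^+(K)-\mu_{n+1}^+(K)\le\delta$. The
eigenvalues of a real symmetric $2\times2$ matrix $(b_{il})$ differ by
$|b_{11}-b_{22}+2\mathrm ib_{12}|$. For the compression of $B_z$ to
$\operatorname{span}(\phi_n,\phi_{n+1})$, this difference equals
\[
  \eps\,2^{-\tau j}\Bigl|\int(\phi_n+\mathrm i\phi_{n+1})^2\,\psi_{j,z}\,dx\Bigr| .
\]
By Lemma~\ref{lem:detect}, it is at least $w=\eps w_t$ for some $z$. By
Lemma~\ref{lem:corner}(b), $D_{B_z}(K)\ge\delta$ for this $z$. For each fixed
$z$, we condition on all other variables and apply Lemma~\ref{lem:corner}(a),
which gives $\Prob(D_{B_z}(K)\ge\delta)\le Cn\delta/w_t^2$. Here and below $C$
may depend on $\eps$.

There are $O(t^{-4d})$ values of $z$. By the proof of
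Theorem~\ref{thm:upper}(i), only indices $n\le Ct^{-p}$ occur, with a
deterministic $C$. The same reasoning applies to $-K$. Put
$\beta_0=2p+4\tau+12d+4$, and count eigenvalues with multiplicity. For
$0<\delta<t$, a union bound gives
\begin{equation}\label{eq:gap}
  \Prob\bigl(\text{two eigenvalues of modulus $\ge t$ differ by at most
  $\delta$}\bigr)\le C\delta\,t^{-\beta_0}.
\end{equation}
Letting $\delta\to0$ for a sequence $t\to0$ proves almost sure simplicity.

\emph{Components of $F$.} Condition on $Z$, and let $\phi$ be a normalized
eigenfunction whose eigenvalue has modulus at least $t$. The number
$\langle F,\phi\rangle_A=(f,\phi)$ is an affine function of the variables of
$Z'$. By Lemma~\ref{lem:detect}, one of them has a coefficient of modulus at
least $\eps w_t$. So $|(f,\phi)|\le\delta$ has probability at most
$\delta/(\eps w_t)$. The probability that this happens for one of the
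$O(t^{-p})$ eigenfunctions is again at most $C\delta t^{-\beta_0}$.

Take $t=2^{-l}$ and $\delta=t^{\beta_0+1}$ in this estimate and in
\eqref{eq:gap}. By the Borel--Cantelli lemma, almost surely neither event occurs
for large $l$. Passing from dyadic to general $t$, we conclude that $(K,F)$ is
$\beta$-separated with $\beta=\beta_0+2$.

\medskip\noindent
\emph{Part (ii): Exact rate.} Let $\beta_*=3+2\beta/p$. If
$\bar h\le m^{-\beta_*}$ and $m$ is large, Lemma~\ref{lem:basic}(c) gives
$\|\widetilde K_h-K\|+\|\Pi_hF-F\|_A\le\epsilon_m$. The other hypotheses of
Lemma~\ref{lem:lower} hold by Part~(i) and Theorem~\ref{thm:upper}(i).
\end{proof}

\begin{remark}[The test potentials]\label{rem:tests}
Table~\ref{tab:rates} lists the data for several nonnegative potentials. The
stirrer of~\cite{LiuZhang} has $V_1=x_1^2+x_2^2+4x_3^2$ and
$V_2=8e^{-(x_1-1)^2-x_2^2}$. It satisfies Assumption~B with $r=2$ and
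$\int W^2=32\pi$. Its outlier count is thus asymptotic to $t^{-2}$, whereas the
proof of~\cite[Theorem 3.5]{LiuZhang} gives $O(t^{-6})$. The 4D soft Coulomb
potential satisfies Assumption~B with $r=2$ and
$W=(2|y|^2+\delta^2)^{-1/2}$. Except in the first row, the data do not depend on
the perturbation.
\end{remark}

\begin{table}[ht]\centering
\caption{Outlier count $c_+t^{-p}$ and PCG rate $(\Theta^p/m)^{m/p}$, from
\eqref{eq:definite}.}\label{tab:rates}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Potential & $p$ & $c_+$ & $\Theta^p$\\
\midrule
3D box, $V_2^\eps\ge0$ & $3/2$ & $\frac1{6\pi^2}\int(V_2^\eps)^{3/2}$
  & $\frac e{64\pi}\int(V_2^\eps)^{3/2}$\\[2pt]
Stirrer, 3D & $2$ & $1$ & $e/6$\\
Soft Coulomb, 4D & $3$ & $1/(96\delta)$ & $e/(1920\delta)$\\
Coulomb, 6D & $6$ & $\zeta(4)/24576$ & $e\,c_+/924$\\
Coulomb, 9D & $12$ & $3\zeta(10)/(16^6\,6!)$ & $e\,c_+/\binom{24}{12}$\\
\bottomrule
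\end{tabular}
\end{table}

\section{Multi-body Coulomb interaction}\label{sec:coulomb}

It remains to prove the counting law \eqref{eq:law} for $V_2$ under
Assumption~C. Since $V_2\ge0$, we have $n_-=0$. For a pair $P=\{i,j\}$ with
$i<j$, write $y_P=x_i-x_j$. Recall that $d=3N$, $\ell=d-3\ge3$ and $p=2\ell$.
Put $a=1/(\sqrt2\,t)$.

\subsection{One pair}

Use orthonormal coordinates $y=y_P/\sqrt2\in\R^3$ and $z\in\R^\ell$. Then
\[
  -\Delta+|x|^2-\frac1{t|y_P|}=H_a+(-\Delta_z+|z|^2),\qquad
  H_a=-\Delta_y+|y|^2-\frac a{|y|}.
\]
The oscillator in $z$ has $E^\ell/(2^\ell\ell!)+O(E^{\ell-1})$ eigenvalues below
$E$, uniformly in $E>0$. Summing over the negative eigenvalues of $H_a$ gives
\[
  n_+(t;|y_P|^{-1})=\frac{\operatorname{Tr}(H_a)_-^\ell}{2^\ell\,\ell!}
  +O\bigl(\operatorname{Tr}(H_a)_-^{\ell-1}\bigr).
\]
The negative eigenvalues of the hydrogen operator $-\Delta-a/|y|$ are
$-a^2/(4n^2)$, $n\ge1$, with multiplicity $n^2$. Its standard normalized
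eigenfunctions $\phi$ satisfy $\int|y|^2|\phi|^2\le Cn^4/a^2$. Dropping $|y|^2$
gives $\operatorname{Tr}(H_a)_-^{\ell-1}=O(a^{2\ell-2})$, and also the upper
bound in
\[
  \sum_{n\le\sqrt a}n^2\Bigl(\frac{a^2}{4n^2}-C\Bigr)_+^\ell
  \le\operatorname{Tr}(H_a)_-^\ell
  \le\sum_{n\ge1}n^2\Bigl(\frac{a^2}{4n^2}\Bigr)^\ell .
\]
The lower bound is Jensen's inequality for the convex function $u_-^\ell$,
applied in the orthonormal hydrogen states with $n\le\sqrt a$. Both sides equal
$\zeta(2\ell-2)(a^2/4)^\ell+O(a^{2\ell-1})$. Hence
\begin{equation}\label{eq:pair}
  n_+(t;|y_P|^{-1})=\frac{\zeta(2\ell-2)}{16^\ell\,\ell!}\,t^{-p}+O(t^{-p+1}).
\end{equation}
This settles the case $N=2$.

\subsection{Three or more particles}

Let $N\ge3$, so that $d\le p-3$. We show that the contributions of the pairs
add. Define
\[
  G_P=\{x:|y_P|<1,\ |y_Q|>3\text{ for all }Q\ne P\},\qquad
  W_P=|y_P|^{-1}\mathbf 1_{G_P},\qquad W=\sum_PW_P .
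\]

\emph{Removing simultaneous collisions.} We have
\[
  0\le|y_P|^{-1}-W_P\le1+\sum_{Q\ne P}U_{PQ},\qquad
  U_{PQ}=|y_P|^{-1}\mathbf 1_{\{|y_P|<1,\ |y_Q|\le3\}} .
\]
The constant potential has $n_+(t;1)=O(t^{-d})$. For $U_{PQ}$, take orthonormal
coordinates $(y,w,v)\in\R^3\times\R^3\times\R^{d-6}$ in which $y=y_P/\sqrt2$ and
$w$ is a linear combination of $y_P$ and $y_Q$. On the support of $U_{PQ}$, the
variable $w$ lies in a fixed cube. Impose Neumann conditions in $w$ on the
boundary of this cube. The outer part of $-\Delta+|x|^2-U_{PQ}/t$ is
nonnegative. The inner part is bounded below by
\[
  \bigl(-\Delta_y-a/|y|\bigr)+\bigl(-\Delta_w^{\mathrm{Neu}}-\Delta_v+|v|^2\bigr).
\]
The second operator has a positive lowest eigenvalue, and at most
$CE^{3/2+d-6}=CE^{\ell-3/2}$ eigenvalues below any $E>0$. Therefore
\[
  n_+(t;U_{PQ})\le C\sum_{n\ge1}n^2(a^2/n^2)^{\ell-3/2}=O(t^{-p+3}).
\]
By Weyl's inequalities, $n_+(t;|y_P|^{-1}-W_P)=O(t^{-p+3})$. By
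Lemma~\ref{lem:fan}, each $W_P$ obeys the counting law with the coefficient of
\eqref{eq:pair}, and it suffices to prove the law for $W$ in place of $V_2$.

\emph{Decoupling the pairs.} The sets $G_P$ are at mutual distance at least
$\sqrt2$. Put
\[
  \chi_P=\cos\Bigl(\frac\pi2\min\{1,2\operatorname{dist}(\cdot,G_P)\}\Bigr),
  \qquad \chi_0=\Bigl(1-\sum_P\chi_P^2\Bigr)^{1/2}.
\]
These functions are Lipschitz, and the $\chi_P$ have disjoint supports. The IMS
localization formula gives
\begin{equation}\label{eq:ims}
  \sum_P\|\chi_Pu\|_A^2\le\|u\|_A^2+C\|u\|^2\le(1+t)\|u\|_A^2
  \qquad\text{for } u\in Y .
\end{equation}
Here $Y$ is the orthogonal complement of the $O(t^{-d})$ eigenfunctions of
$-\Delta+|x|^2$ with eigenvalue below $C/t$. Note also that
$\int W_Pu^2=\int W_P(\chi_Pu)^2=\int W(\chi_Pu)^2$.

Suppose $\int Wu^2>t\|u\|_A^2$ for all nonzero $u$ in a subspace of $Y$. On this
subspace, the map $u\mapsto(\chi_Pu)_P$ into $\bigoplus_P\cH$ is injective, and
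\eqref{eq:ims} gives
\[
  \sum_P\int W_P(\chi_Pu)^2>\frac t{1+t}\sum_P\|\chi_Pu\|_A^2 .
\]
Conversely, suppose $\int W_Pu^2>t(1+t)\|u\|_A^2$ for all nonzero $u$ in a
subspace $Y_P\subset Y$. Then multiplication by $\chi_P$ is injective on $Y_P$,
and $\int W(\chi_Pu)^2>t\|\chi_Pu\|_A^2$ there. The spaces $\chi_PY_P$ have
disjoint supports. The two observations give
\[
  \sum_Pn_+\bigl(t(1+t);W_P\bigr)-O(t^{-d})\le n_+(t;W)
  \le\sum_Pn_+\Bigl(\frac t{1+t};W_P\Bigr)+O(t^{-d}).
\]
So $W$ obeys the counting law with $\binom N2$ times the coefficient of
\eqref{eq:pair}. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Concluding remarks}\label{sec:conclusion}

Under Assumptions~A, B and~C, we replaced the clustering theorem
of~\cite{LiuZhang} by an asymptotic count of the outliers and a uniform PCG
bound with an explicit constant (Theorem~\ref{thm:upper}). After a small random
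perturbation, $Q^k$ elements on sufficiently fine meshes and large domains
almost surely attain this bound (Theorem~\ref{thm:exact}). Neither its exponent
nor its constant can then be improved. Example~\ref{ex:cube} shows that some
potentials must be excluded, and we do not decide whether a particular
unperturbed potential, such as the stirrer, attains the bound. Some condition on
$\bar h$ is also necessary, because PCG terminates after $\dim X_h$ steps, but
we have not tried to optimize $\beta_*$. All rates are asymptotic in $m$, and
they do not predict the first few iterations.

\appendix
\section{Spectral elements with Gauss--Lobatto quadrature}\label{app:gll}

The computations of~\cite{LiuZhang} replace every integral by the
tensor-product $(k+1)$-point Gauss--Lobatto rule $\mathcal Q$, while the
theorems there assume exact integration. On a $Q^k$ space, define operators
$G_h$, $B_h$ and a vector $F_h$ by
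\begin{gather*}
  \langle G_hv,w\rangle_A=\mathcal Q(\nabla v\cdot\nabla w+V_1vw),\qquad
  \langle B_hv,w\rangle_A=\mathcal Q(V_2^\eps vw),\\
  \langle F_h,w\rangle_A=\mathcal Q(fw).
\end{gather*}
The scheme is $(G_h+B_h)u=F_h$, and the preconditioner is $G_h^{-1}$. In the
discrete energy norm, the relative PCG error is $E_m(K_h',F_h')$ with
\[
  K_h'=G_h^{-1/2}B_hG_h^{-1/2}\Pi_h,\qquad F_h'=G_h^{-1/2}F_h .
\]

\begin{theorem}[Exact rate with quadrature]\label{thm:gll}
In Theorem~\ref{thm:exact}, let Assumption~A or~B hold, and let $f_0$ be
Lipschitz with $|f_0|+|\nabla f_0|\le C\jx^{-d}$. Then conclusion
\textup{(ii)} also holds for $E_m(K_h',F_h')$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:basic}(c) and~\ref{lem:lower}, it suffices to show that, for
small $\bar h$,
\begin{equation}\label{eq:gllgoal}
  \|K_h'-\widetilde K_h\|+\|F_h'-\Pi_hF\|_A\le C\bar h .
\end{equation}
On an element $e$, the rule is exact on $Q^k$, and
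$\int_ev^2\le\mathcal Q_e(v^2)\le3^d\int_ev^2$ for $v\in Q^k$. This is the
tensorized form of the one-dimensional bound in~\cite[Section 5.3]{CHQZ}. Let
$U$ be Lipschitz, let $v,w\in Q^k$, and let $c$ be any constant. Replacing $U$
by one of its values, and then $v$ by $v-c$, we obtain, with all norms taken
on $e$,
\begin{equation}\label{eq:quad}
  \Bigl|\mathcal Q_e(Uvw)-\int_eUvw\Bigr|
  \le C\bigl(h\|\nabla U\|_\infty\|v\|+\|U\|_\infty\|v-c\|\bigr)\|w\| .
\end{equation}
Taking $U=V_2^\eps$, with $c$ the mean of $v$, gives
$\|B_h\Pi_h-\widetilde K_h\|\le Ch$. Taking $U=f$ and $v=c=1$ gives
$\|F_h-\Pi_hF\|_A\le Ch$. Since
$\mathcal Q_e(V_1v^2)\ge(\min_eV_1)\int_ev^2$ and $|\nabla V_1|\le C\jx$, we also
have $G_h\ge1-Ch\ge\frac12$.

Next let $u=Rg$ and $v=\Pi_hu$. Apply \eqref{eq:quad} to
$(1,\partial_iv,\partial_iw)$ with $c$ the mean of $\partial_iu$, and to
$(V_1,v,w)$ with $c$ the mean of $u$. Sum over the elements, and use
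$V_1\le C\jx^2$, Lemma~\ref{lem:basic} and \eqref{eq:reg}. This gives
\[
  \|(G_h-I)v\|_A\le C\bigl(\|u-v\|_A+h\|D^2u\|+h\|\jx\nabla u\|+h\|v\|\bigr)
  \le C\bar h\|g\| .
\]
Since $|\lambda^{-1/2}-1|\le|\lambda-1|$ for $\lambda\ge\frac12$, the same bound
holds for $(G_h^{-1/2}-I)v$. The choices $g=f$ and $g=V_2^\eps w$, $w\in X_h$,
give
\[
  \|(G_h^{-1/2}-I)\Pi_hF\|_A+\|(G_h^{-1/2}-I)\widetilde K_h\|\le C\bar h .
\]
On $X_h$ we have the identity
\[
  K_h'-\widetilde K_h=G_h^{-1/2}(B_h-\widetilde K_h)G_h^{-1/2}
  +(G_h^{-1/2}-I)\widetilde K_hG_h^{-1/2}+\widetilde K_h(G_h^{-1/2}-I).
\]
Each term is $O(\bar h)$, the last one by taking adjoints. Similarly,
$F_h'-\Pi_hF=G_h^{-1/2}(F_h-\Pi_hF)+(G_h^{-1/2}-I)\Pi_hF$ is $O(\bar h)$. This
proves \eqref{eq:gllgoal}.
\end{proof}

\end{document}
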